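\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\h}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\oh}{\overline{H}}
\newcommand{\lh}{\underline{H}}
\newcommand{\ev}[2]{\langle #1\vert #2\vert #1\rangle}

\begin{document}

\title{Entropy and G\'acs complexity of ergodic spin chains:\\
a short proof of the Brudno relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the quantum Brudno theorem of Benatti, Khabbazi
Oskouei and Shafiei Deh Abad~\cite{BOD}: for a semi-computable ergodic state on
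a spin $1/2$ chain, the G\'acs complexity per site of all pure states in
suitable high-probability subspaces tends to the von Neumann entropy rate.
Each of these subspaces is the intersection of two spectral subspaces. The
quantum Shannon-McMillan theorem is not assumed; it is derived along the way
from Jensen's inequality and the mean ergodic theorem. The state need not be
faithful, and a brief additional argument removes semi-computability as well.
\end{abstract}

\section{Introduction}

Entropy measures the randomness of a statistical ensemble, while algorithmic
complexity measures that of an individual string. For classical ergodic
sources the two points of view agree: by Brudno's theorem~\cite{Brudno}, the
complexity per symbol of almost every emitted sequence is the entropy rate.

In the quantum case the source becomes a spin chain, and sets of full measure
give way to sequences of subspaces of high probability. A theorem of this kind
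was proved in~\cite{BKMSS} for complexities defined by quantum Turing machines.
A different notion of complexity, due to G\'acs~\cite{Gacs}, rests on a
universal semi-density matrix $\hat\mu$. Benatti, Khabbazi Oskouei and Shafiei
Deh Abad adapted it to infinite chains in~\cite{FSA}. Their quantum Brudno
theorem~\cite[Theorem 6.3]{BOD} asserts that, for a faithful, semi-computable,
ergodic state, the G\'acs complexity rate of typical pure states equals the
entropy rate.

The argument in~\cite{BOD} has two substantial ingredients. One is the quantum
Shannon-McMillan theorem. This was proved by Bjelakovi\'c, Kr\"uger,
Siegmund-Schultze and Szko\l a~\cite{BKSS}, who decompose the state into
components ergodic under a power of the shift and apply the classical theorem
to each of them. Ogata~\cite{Ogata} later derived it from the thermodynamic
variational principle. The other ingredient deals with the fact that
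$\hat\mu$ need not commute with the local density matrices: their eigenbases are
matched by unitary operators, whose effect on the complexity is then studied by
means of computable approximations~\cite[Lemma 6.1]{BOD}.

In this paper both ingredients are replaced by elementary estimates. For the
first, we slide the logarithm of one block density matrix along the chain.
By Jensen's inequality, the diagonal entries of the resulting observable obey a
Kraft inequality in \emph{every} orthonormal basis. In the eigenbasis of the
state, this gives the Shannon-McMillan theorem in a few lines. For the second, we
intersect the typical subspace of the state with the subspace where $\hat\mu$ is
small. The latter has small codimension, so the intersection loses little
probability, whatever the relative position of the two eigenbases.

Several ideas come from earlier work. Testing the state against the ergodic sum
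of a local observable is Ogata's idea~\cite{Ogata}. Her observable is supplied
by convex duality for the pressure, whereas ours is explicit. Recovering one tail of
the eigenvalue distribution from the other tail and the mean is a step of
both~\cite{BKSS} and~\cite{Ogata}. Comparing code lengths with information
content through a Kraft inequality is a classical device of
Barron~\cite{Barron}, and averaging over the translates of a block partition is
customary in statistical mechanics. The count of the large eigenvalues of $\hat\mu$
appears in~\cite[Theorem 7]{Gacs}. The domination of the local states by
$\hat\mu$ and the form of the two spectral thresholds are those of~\cite{BOD}.

Sections~\ref{sec:chains} and~\ref{sec:gacs} fix the setting.
Sections~\ref{sec:typ} and~\ref{sec:brudno} prove the theorem of~\cite{BOD}.
Section~\ref{sec:general}, which that proof does not need, extends it to all
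ergodic states and to both complexities introduced by G\'acs.

\section{Ergodic Quantum Spin Chains}
\label{sec:chains}

For a finite interval $I\subset\mathbb{Z}$, let $M_I$ be the algebra of matrices
on $\h_I=(\mathbb{C}^2)^{\otimes I}$. These algebras, embedded in one another by
tensoring with identities, generate the quasi-local $C^*$-algebra $\mathcal{M}$,
on which the right shift $\Theta$ acts. A shift-invariant state $\omega$ on
$\mathcal{M}$ is described by density matrices $\rho^{(n)}$ such that
$\omega(A)=\Tr(\rho^{(n)}A)$ for $A\in M_{[0,n-1]}$. Its entropy rate is
\begin{equation}
\label{rate}
s=s(\omega)=\lim_{n\to\infty}\frac1n\,S(\rho^{(n)})\ ,\qquad
S(\rho)=-\Tr(\rho\log\rho)\ ,
\end{equation}
the limit existing by subadditivity. All logarithms are in base $2$.

The state is \emph{ergodic} if it is extremal among shift-invariant states. We
use only the standard mean ergodic theorem for such states
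(see~\cite[Theorem 4.3.17]{BR}): for every local self-adjoint $A$,
\begin{equation}
\label{met}
\lim_{N\to\infty}\omega\bigg(\Big(\frac1N\sum_{j=0}^{N-1}\Theta^j(A)
-\omega(A)\Big)^2\bigg)=0\ .
\end{equation}

\section{Semi-computability and G\'acs Complexity}
\label{sec:gacs}

We recall the framework of~\cite{FSA,BOD}. Let $\h$ be the Hilbert space with an
orthonormal basis labelled by the two-sided binary sequences with finitely many
$1$'s. Padding strings with $0$'s makes each $\h_I$ a subspace of $\h$. When a
matrix in $M_I$ is regarded as an operator on $\h$, it is extended by zero.

A \emph{semi-density matrix} is a positive operator of trace at most $1$. A
matrix is \emph{elementary} if its entries have rational real and imaginary parts.

\begin{defn}
A semi-density matrix $T$ on $\h$ is \emph{semi-computable} if it is the
trace-norm limit of a computable sequence of elementary semi-density matrices
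$T_m$ on $\h_{[-m,m]}$ which is \emph{quasi-increasing}: the compression of
$T_{m+1}$ to $\h_{[-m,m]}$ dominates $T_m$.
A family of semi-density matrices $\tau^{(n)}\in M_{[0,n-1]}$ is
\emph{semi-computable} if one algorithm produces such approximants
$\tau^{(n)}_m$ from the pair $(n,m)$. The state $\omega$ is
\emph{semi-computable} if the family $\rho^{(n)}$ is.\footnote{In~\cite{BOD} the
condition is phrased for the density matrices $\rho_{[-n,n]}$. That version
implies ours. Indeed, for $m\geq n$ the approximants are dominated by
$\rho_{[-n,n]}$, hence are supported in $\h_{[-n,n]}$ and increasing, and partial
traces preserve order and rationality.}
\end{defn}

As in~\cite{BOD}, we fix a \emph{universal} semi-computable semi-density matrix
$\hat\mu$ on $\h$~\cite{Gacs,FSA}: for every semi-computable semi-density matrix
$T$ there is $c>0$ with $c\,T\leq\hat\mu$. The lower and upper G\'acs
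complexities of a minimal projection $p=\vert\psi\rangle\langle\psi\vert$ are
\[
\lh(p)=-\log\Tr(\hat\mu\,p)=-\log\ev{\psi}{\hat\mu}\ ,\qquad
\oh(p)=-\ev{\psi}{\log\hat\mu}\ ,
\]
with values in $[0,+\infty]$. By Jensen's inequality, $\lh(p)\leq\oh(p)$. The
theorem of~\cite{BOD} concerns $\lh$. Computability will enter only through the
following observation.

\begin{lem}
\label{lem:dom}
For every semi-computable family $\tau^{(n)}$ there is $c>0$ such that
$\hat\mu\geq c\,n^{-2}\,\tau^{(n)}$ for all $n\geq1$.
\end{lem}

\begin{proof}
The elementary semi-density matrices $T_m=\sum_{n=1}^m\tau^{(n)}_m/(2n^2)$ form a
computable quasi-increasing sequence. It converges in trace norm to
$T=\sum_{n\geq1}\tau^{(n)}/(2n^2)$. Hence $\hat\mu$ dominates a positive multiple of
$T$, and the same multiple of each of its terms.
\end{proof}

\section{Typical Eigenvalues: a Kraft Inequality}
\label{sec:typ}

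Let $\omega$ be ergodic and fix $\eta>0$. Choose a block length $\ell$ and an
invertible density matrix $\sigma\in M_{[0,\ell-1]}$ such that
\begin{equation}
\label{block}
h:=-\frac1\ell\,\omega(\log\sigma)<s+\eta\ .
\end{equation}
For instance, $\sigma=\frac12(\rho^{(\ell)}+2^{-\ell}\one)$ commutes with
$\rho^{(\ell)}$ and gives $\ell h\leq S(\rho^{(\ell)})+1$, so it works for large
$\ell$. For $n\geq2\ell$ define the observable
\[
L_n=-\frac1\ell\sum_{j=0}^{n-\ell}\Theta^j(\log\sigma)\ \in M_{[0,n-1]}\ .
\]
Since $(n-\ell+1)/n\to1$, the mean ergodic theorem~\eqref{met} gives
\begin{equation}
\label{var}
v_n:=\omega\big((L_n/n-h)^2\big)\longrightarrow0\ .
\end{equation}
One may think of $L_n$ as a code length, for the following reason.

\begin{lem}
\label{lem:kraft}
Every orthonormal basis $\{e_i\}$ of $\h_{[0,n-1]}$ satisfies
$\sum_i2^{-\ev{e_i}{L_n}}\leq4^\ell$.
\end{lem}

\begin{proof}
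For $0\leq k<\ell$, let $\sigma_{n,k}\in M_{[0,n-1]}$ be the product of the
$\Theta^j(\sigma)$ with $0\leq j\leq n-\ell$ and $j\equiv k\pmod\ell$. The
factors are density matrices on disjoint blocks, which leave fewer than $2\ell$
sites uncovered. Therefore
\begin{equation}
\label{split}
L_n=-\frac1\ell\sum_{k=0}^{\ell-1}\log\sigma_{n,k}\ ,\qquad
\Tr\sigma_{n,k}\leq4^\ell\ .
\end{equation}
Apply Jensen's inequality for $t\mapsto2^t$, first to the average over $k$ and
then to the spectral distribution of $\log\sigma_{n,k}$ in the vector $e_i$:
\[
2^{-\ev{e_i}{L_n}}
\leq\frac1\ell\sum_{k=0}^{\ell-1}2^{\ev{e_i}{\log\sigma_{n,k}}}
\leq\frac1\ell\sum_{k=0}^{\ell-1}\ev{e_i}{\sigma_{n,k}}\ .
\]
Summing over $i$ concludes the proof.
\end{proof}

Taking the eigenbasis of $\rho^{(n)}$, we obtain the quantum Shannon-McMillan
theorem of~\cite{BKSS}, in the form of convergence in mean.

\begin{prop}
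\label{prop:sm}
Let $\omega$ be ergodic, and let $r_i$ be the non-zero eigenvalues of
$\rho^{(n)}$, repeated according to multiplicity. Then
\[
\Delta_n:=\sum_ir_i\,\Big|-\frac1n\log r_i-s\Big|\longrightarrow0\ .
\]
\end{prop}

\begin{proof}
Let $e_i$ be corresponding orthonormal eigenvectors, and set
\[
x_i=-\frac1n\log r_i\ ,\qquad y_i=\frac1n\ev{e_i}{L_n}\ .
\]
Since $t_+:=\max\{t,0\}\leq2^t$ for all real $t$, Lemma~\ref{lem:kraft} yields
\[
\sum_ir_i\,(x_i-y_i)_+\leq\frac1n\sum_ir_i\,2^{n(x_i-y_i)}
=\frac1n\sum_i2^{-ny_i}\leq\frac{4^\ell}{n}\ .
\]
By the Cauchy-Schwarz inequality,
\[
\sum_ir_i\,|y_i-h|\leq\sum_ir_i\,\big\|(L_n/n-h)\,e_i\big\|\leq\sqrt{v_n}\ .
\]
By~\eqref{block}, $(x_i-s)_+\leq(x_i-y_i)_++|y_i-h|+\eta$. Using
$|t|=2t_+-t$ and $\sum_ir_ix_i=S(\rho^{(n)})/n$, we get
\[
\Delta_n\leq2\Big(\frac{4^\ell}{n}+\sqrt{v_n}+\eta\Big)
-\Big(\frac1nS(\rho^{(n)})-s\Big)\ .
\]
Thus $\limsup_n\Delta_n\leq2\eta$ by~\eqref{rate} and~\eqref{var}, and $\eta>0$
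was arbitrary.
\end{proof}

\section{Brudno's Relation: Semi-computable States}
\label{sec:brudno}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Let $\omega$ be a semi-computable ergodic state on $\mathcal{M}$, with entropy
rate $s$. There exist projections $q_n\in M_{[0,n-1]}$ such that, for every
$\epsilon>0$, there is $N_\epsilon$ with the following properties for all
$n\geq N_\epsilon$:
\begin{enumerate}
\item $\omega(q_n)>1-\epsilon$;
\item $(1-\epsilon)\,2^{n(s-\epsilon)}<\Tr q_n<2^{n(s+\epsilon)}$;
\item every minimal projection $0\neq p\leq q_n$ in $M_{[0,n-1]}$ satisfies
\[
2^{-n(s+\epsilon)}\leq\omega(p)\leq2^{-n(s-\epsilon)}\ .
\]
\end{enumerate}
Moreover,
\begin{enumerate}
\setcounter{enumi}{3}
\item uniformly in the choice of minimal projections $0\neq p^{(n)}\leq q_n$,
\[
\lim_{n\to\infty}-\frac1n\log\Tr\big(\hat\mu\,p^{(n)}\big)=s\ .
\]
\end{enumerate}
\end{thm}

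\begin{proof}
Put $\delta_n=\sqrt{\Delta_n}+1/\sqrt n$, which tends to $0$ by
Proposition~\ref{prop:sm}, and let $\hat\mu^{(n)}$ be the compression of
$\hat\mu$ to $\h_{[0,n-1]}$. Define three projections in $M_{[0,n-1]}$:
\begin{itemize}
\item $P_n$ is the spectral projection of $\rho^{(n)}$ for the interval
$[2^{-n(s+\delta_n)},2^{-n(s-\delta_n)}]$;
\item $Q_n$ is the spectral projection of $\hat\mu^{(n)}$ for the interval
$[0,2^{-n(s-2\delta_n)}]$;
\item $q_n$ projects onto the intersection of the ranges of $P_n$ and $Q_n$.
\end{itemize}
By the definition of $P_n$, every projection $R\leq P_n$ obeys
\begin{equation}
\label{flat}
2^{-n(s+\delta_n)}\Tr R\leq\omega(R)\leq2^{-n(s-\delta_n)}\Tr R\ .
\end{equation}

\noindent
\textbf{Proof of 1.}\quad
By Markov's inequality, $\omega(\one-P_n)\leq\Delta_n/\delta_n\leq\delta_n$.
Since $\Tr\hat\mu^{(n)}\leq1$, at most $2^{n(s-2\delta_n)}$ eigenvalues of
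$\hat\mu^{(n)}$ exceed $2^{-n(s-2\delta_n)}$. Intersecting with a subspace of
codimension $d$ lowers the dimension by at most $d$, whence
\[
\Tr(P_n-q_n)\leq\Tr(\one-Q_n)\leq2^{n(s-2\delta_n)}\ .
\]
Then~\eqref{flat} with $R=P_n-q_n$ gives
$\omega(P_n-q_n)\leq2^{-n\delta_n}\leq2^{-\sqrt n}$, so that
\begin{equation}
\label{typical}
\omega(q_n)\geq1-\delta_n-2^{-\sqrt n}\longrightarrow1\ .
\end{equation}

\noindent
\textbf{Proof of 2 and 3.}\quad
Choose $N_\epsilon$ so that $\delta_n<\epsilon$ and
$\omega(q_n)>\max\{1-\epsilon,0\}$ for $n\geq N_\epsilon$. Taking $R=q_n$
in~\eqref{flat} gives
$\omega(q_n)\,2^{n(s-\delta_n)}\leq\Tr q_n\leq2^{n(s+\delta_n)}$, which implies~2.
Taking $R=p$ gives~3.
\medskip

\noindent
\textbf{Proof of 4.}\quad
Let $0\neq p\leq q_n$ be minimal. Since $p\leq Q_n$,
\begin{equation}
\label{lower}
\Tr(\hat\mu\,p)=\Tr(\hat\mu^{(n)}p)\leq2^{-n(s-2\delta_n)}\ .
\end{equation}
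Since $p\leq P_n$, Lemma~\ref{lem:dom} for the family $\rho^{(n)}$
and~\eqref{flat} give
\[
\Tr(\hat\mu\,p)\geq c\,n^{-2}\,\omega(p)\geq c\,n^{-2}\,2^{-n(s+\delta_n)}\ .
\]
Hence
\[
s-2\delta_n\leq-\frac1n\log\Tr(\hat\mu\,p)\leq s+\delta_n+\frac{\log(n^2/c)}{n}\ .
\]
Both bounds are independent of $p$ and tend to $s$.
\end{proof}

\begin{rem}
Theorem~6.3 of~\cite{BOD} follows by setting $p^{(n)}(\epsilon)=q_n$ for every
$\epsilon$. That statement also assumes faithfulness, and in items~1 and~2 it has
the smaller quantity $1-\epsilon-2^{-n\epsilon+\alpha_n}$, with $\alpha_n=o(n)$,
in place of $1-\epsilon$. The estimates displayed in~\cite{BOD} for item~4 place
the limit points in $[s-2\epsilon,s+\epsilon]$; the shrinking width $\delta_n$
provides the exact limit.
\qed
\end{rem}

\begin{rem}
The construction in~\cite{BOD} intersects two sets of \emph{labels} of
eigenvectors, one for $\rho^{(n)}$ and one for $\hat\mu^{(n)}$, and so requires a
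unitary identification of the two bases. Here the \emph{subspaces} themselves
are intersected, and every vector of the intersection satisfies both spectral
bounds.
\qed
\end{rem}

\section{Brudno's Relation: Arbitrary Ergodic States}
\label{sec:general}

Semi-computability of $\omega$ served only to bound the complexity from above.
The observable $L_n$ can do this for any ergodic state. The one additional tool
is the operator monotonicity of the logarithm, used for the same purpose
in~\cite{Gacs}: if $A\leq B$ are bounded, positive and invertible, then
$\log A\leq\log B$.

\begin{thm}
\label{thm:general}
For every ergodic state $\omega$ on $\mathcal{M}$ there are projections
$q'_n\in M_{[0,n-1]}$ with properties 1--4 of Theorem~\ref{thm:main} and such that
$\oh(p^{(n)})/n\to s$, uniformly in the choice of minimal projections
$0\neq p^{(n)}\leq q'_n$.
\end{thm}

\begin{proof}
Define $\delta_n$, $P_n$ and $q_n$ as before. The estimates~\eqref{flat},
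\eqref{typical} and~\eqref{lower} did not use semi-computability of $\omega$,
and remain valid.

Fix $\eta>0$. Elementary density matrices are dense among density matrices,
and invertibility and~\eqref{block} are open conditions, so we may take $\sigma$
elementary. The matrices $4^{-\ell}\sigma_{n,k}$, taken to be $0$ for $n<2\ell$,
then form $\ell$ semi-computable families. By Lemma~\ref{lem:dom} there is $c>0$
with $\hat\mu\geq c\,n^{-2}\sigma_{n,k}$ for all $k$ and $n\geq2\ell$. Add
$t>0$ times the identity of $\h$ to both sides, take logarithms and
expectations in a unit vector $\psi\in\h_{[0,n-1]}$, and let $t\downarrow0$.
Averaging over $k$ and using~\eqref{split}, we find
\[
0\leq-\ev{\psi}{\log\hat\mu}\leq\ev{\psi}{L_n}+\log(n^2/c)\ .
\]
The quadratic form of $-\log\hat\mu$ on $\h_{[0,n-1]}$ is therefore given by a
matrix $K_n\in M_{[0,n-1]}$ with $0\leq K_n\leq L_n+\log(n^2/c)$. Since
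$\omega(L_n)/n\to h<s+\eta$ and $K_n$ does not depend on $\eta$,
\begin{equation}
\label{kappa}
\|K_n\|=O(n)\ ,\qquad\limsup_{n\to\infty}\frac1n\,\omega(K_n)\leq s\ .
\end{equation}

By~\eqref{lower} and $\lh\leq\oh$, the matrix
$D_n=q_n\,(K_n/n-s+2\delta_n)\,q_n$ is positive. Writing
$K_n-q_nK_nq_n=(\one-q_n)K_n+q_nK_n(\one-q_n)$, the Cauchy-Schwarz inequality gives
\[
|\omega(K_n)-\omega(q_nK_nq_n)|\leq2\,\|K_n\|\sqrt{\omega(\one-q_n)}=o(n)\ .
\]
Together with~\eqref{typical} and~\eqref{kappa}, this shows that
$\omega(D_n)\to0$.

Let $\gamma_n=\sqrt{\omega(D_n)}+1/n$, and let $R_n\leq q_n$ be the spectral
projection of $D_n$ for $(\gamma_n,+\infty)$. From $\gamma_nR_n\leq D_n$ we get
$\omega(R_n)\leq\gamma_n\to0$. Hence $q'_n=q_n-R_n$ satisfies $q'_n\leq P_n$ and
$\omega(q'_n)\to1$, and properties 1--3 follow from~\eqref{flat} as before.
Finally, every minimal projection $0\neq p\leq q'_n$ has
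$\Tr(D_n\,p)\leq\gamma_n$, so that
\[
s-2\delta_n\leq\frac1n\,\lh(p)\leq\frac1n\,\oh(p)\leq s+\gamma_n\ .\qedhere
\]
\end{proof}

\section{Conclusions}

For semi-computable ergodic states on a spin $1/2$ chain, the Brudno relation
of~\cite{BOD} follows from the mean ergodic theorem and the defining property of
$\hat\mu$ through two elementary steps. A Kraft inequality, valid in every
basis, locates the typical eigenvalues of the local states. A dimension count
then removes the vectors of low complexity. The proof needs no ergodic
decomposition, variational principle, classical Shannon-McMillan theorem or
computability of eigenvectors. Since the observable behind the Kraft inequality
can be built from a single elementary matrix, one further spectral cut extends
the relation to all ergodic states on the chain and to both G\'acs complexities.

\end{document}
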